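# The Quadratic Variation of Drift Sets the Label Cost of Active Self-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

In online active continual adaptation (Zhou et al., 2022), a learner follows a drifting margin classifier using an unlabeled stream and a few label queries. We determine how many labels this takes when drift is measured in the class-conditional Wasserstein-infinity distance. Let the drift steps have sum $V$ and sum of squares $Q$, and let $\alpha$ bound the best hinge loss in each round. With $B$ labels, a fixed margin and unrestricted dimension, the minimax fraction of wrong pseudolabels is, up to logarithmic factors,

$$\alpha+\min\Big\{1,\ \frac VB,\ \sqrt{\frac{Q+\alpha V}{B}}\Big\}.$$

On separable data moving at speed $\Delta$, error $\epsilon\ge\Delta$ therefore costs a fraction $(\Delta/\epsilon)^2$ of the labels. The teacher of Zhou et al. needs a fraction of order $\Delta$ even for error $1/4$. Our lower bound shows that no active learner can improve on this quadratic saving. We also obtain the minimax dynamic regret in the separable case.

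## 1 Introduction

The inputs of a deployed classifier change over time, and fresh labels are costly. Zhou et al. (2022) model this situation as Online Active Continual Adaptation (OACA). In their algorithm, OSAMD, a teacher learns from queried labels and supplies pseudolabels to a student. The dynamic regret is $O(V^{1/3}T^{2/3})$ plus a multiple of the number of pseudolabel errors. They do not bound the number of queries, and they leave an explicit tradeoff open.

Their framework measures drift either in total variation or, through their Proposition 2, in the class-conditional Wasserstein-infinity distance. We study the second version. Here unlabeled data can help the teacher too: classes that move slowly and stay apart can be followed by watching the gap between them. How many labels does this save?

The total drift $V$ cannot answer the question. One jump of unit length can exchange two classes without a trace. The same distance covered in $n$ steps can be watched, except for pieces of mass about $1/n$ that are never sampled on the way. This mass equals the sum of the squared steps, and we show that this sum governs the saving. Appendix A discusses earlier work.

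**Our contributions**

1. We prove a lower bound for all active learners. It comes from a slowly moving, perfectly separable environment that assembles a negative cluster at a location the unlabeled stream does not reveal.
2. We match it up to logarithmic factors, with and without separability. The matching teacher queries on a fixed schedule and does not know the drift.
3. We determine how many labels preserve the regret $V^{1/3}T^{2/3}$ in the separable case.
4. We show that fixed dimension has a different optimal rate, so the lower bound needs growing dimension.

## 2 Preliminaries

### 2.1 Wasserstein Drift

The distance $W_\infty(\mu,\nu)$ is the least $\delta$ for which some coupling of $\mu$ and $\nu$ has $\|X-X'\|\le\delta$ almost surely. For distributions $P_1,\dots,P_T$ with a common label marginal, put

$$\rho_t=\max_{y=\pm1}W_\infty\big(P_t(\cdot\mid y),P_{t+1}(\cdot\mid y)\big).$$

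Gluing the couplings gives a random *particle* $(Y,X_1,\dots,X_T)$ with $(X_t,Y)\sim P_t$ and $\|X_{t+1}-X_t\|\le\rho_t$.

### 2.2 Concentration

A sum $S$ of independent indicators satisfies $\mathbb Ee^{S}\le e^{2\mathbb ES}$ and $\mathbb Ee^{-S}\le e^{-\mathbb ES/2}$. Hence

$$\Pr(S>2\mathbb ES+\kappa)\le e^{-\kappa},\qquad \Pr(\mathbb ES>2S+2\kappa)\le e^{-\kappa}.\tag{1}$$

## 3 The Adaptation Problem with a Label Budget

### 3.1 Problem Formulation

An adversary fixes distributions $P_1,\dots,P_T$ on $\mathbb B\times\{\pm1\}$, where $\mathbb B$ is the Euclidean unit ball of $\mathbb R^d$. In round $t$, an independent example $(x_t,y_t)\sim P_t$ is drawn. The learner sees $x_t$, outputs a pseudolabel $\hat y_t$ and a model $w_t\in\mathbb B$, and may then query $y_t$. It knows $P_1$ and makes at most $B$ queries in expectation.

For a known loss $f$, let $l_t(w)=\mathbb E_{P_t}f(w;x,y)$. We measure

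$$\mathrm{Err}=\mathbb E\sum_t\mathbf 1\{\hat y_t\ne y_t\},\qquad \text{D-Regret}=\mathbb E\sum_t\Big(l_t(w_t)-\min_{w\in\mathbb B}l_t(w)\Big).$$

Let $\mathrm{Err}^*$ be the minimax value of $\mathrm{Err}$ under the assumptions below. The worst case includes the choice of $d$ unless stated otherwise.

### 3.2 Assumptions

**Assumption 1 (Drift).** The label marginal is constant, $\sum_t\rho_t\le V$, and $\sum_t\rho_t^2\le Q$.

The bound $Q$ is our addition. We take $1\le Q\le V\le\sqrt{QT}$. The last two inequalities lose only constants, by $\rho_t\le2$ and Cauchy–Schwarz.

**Assumption 2 (Separation).** There are $v_t\in\mathbb B$ with $\mathbb E_{P_t}(R-y\langle v_t,x\rangle)_+\le\alpha$ for all $t$.

Zhou et al. also bound $C_T=\sum_t\|v_{t+1}-v_t\|$. Our upper bounds do not need this, and our hard environments have $C_T\le2V$.

Throughout, $1\le B\le T$, $0\le\alpha\le1/2$, and $T$ exceeds a constant. The margin $R\in(0,1/6]$ is fixed, and constants may depend on it. A tilde hides powers of $\log T$. Define

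$$\epsilon_\alpha=\alpha+\min\Big\{1,\ V/B,\ \sqrt{(Q+\alpha V)/B}\Big\}.$$

## 4 The Low-Energy Path Algorithm

The teacher first replaces every instance $x$ by $\Pi x/2$. The matrix $\Pi$ has $d'=O(R^{-2}\log T)$ rows and independent $N(0,1/d')$ entries. Set

$$r=R/320,\qquad \beta=4\alpha/R,\qquad \psi(z)=z(z+\beta),\qquad h=2\lceil T/B\rceil.$$

Let $U$ be an $r$-net of the unit ball of $\mathbb R^{d'}$ with $|U|\le(3/r)^{d'}$. Put $\kappa=\log(4T^3|U|)$ and $L=36\kappa/r^2$. Both are $O(\log T)$.

A *path* on the window $[a,t]$ is a sequence $u_a,\dots,u_t$ in the unit ball. It labels $x_s$ by $\operatorname{sign}\langle u_s,x_s\rangle$. It is *$m$-admissible* if:

- **(A1)** its energy $\sum_{s=a}^{t-1}\psi(\|u_{s+1}-u_s\|)$ is at most $1/m$;
- **(A2)** every interval $I\subseteq[a,t-1]$ has at most $4\beta|I|+\kappa$ odd rounds $s$ with $|\langle u_s,x_s\rangle|\le13r$.

> **Algorithm 1.** In round $t$:
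>
> 1. For each power of two $m$ with $mh<t$ and each $w\in U$, choose one $m$-admissible path on $[t-mh,t]$ that ends within $r$ of $w$, if there is one. Use only earlier odd-round instances to choose these *candidates*.
> 2. Discard each candidate that mislabels more than $3L$ of the $m$ queried examples in its window.
> 3. Take a remaining candidate with the largest $m$ and output $\hat y_t=\operatorname{sign}\langle u_t,x_t\rangle$. If none remains, output $+1$.
> 4. Query $y_t$ if $h$ divides $t$.

The constraints are semialgebraic, so the choices can be made measurably.

**Intuitive description.** A slow boundary that avoids the observed points is crossed by few particles. Its error is thus almost constant in time, and old labels remain a valid test after the data have moved far away. Keeping one path per endpoint prevents the paths from overfitting those labels.

## 5 Theoretical Analysis

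We state the separable results first and then allow $\alpha>0$. Appendix B contains the full proofs.

### 5.1 Separable Case

**Theorem 1 (Pseudolabel Errors).** If $\alpha=0$, then

$$\mathrm{Err}^*=\tilde\Theta\Big(T\min\big\{1,\ V/B,\ \sqrt{Q/B}\big\}\Big).$$

*Proof sketch.* The probability that a particle crosses an admissible path is at most a logarithmic multiple of the path's energy plus the squared drift in its window. Balancing this against the number of labels in the window gives the square root.

For the lower bound, the adversary fills $N$ bins with packets so light that they often go unseen. The packets are repeatedly permuted on the way, and all negative ones end in the same bin. Finding that bin takes $\Omega(N)$ queries. Filling it costs only $\tilde O(1/N)$ squared drift, so the adversary can repeat about $QN$ times. This forces error $\Omega(1/N)$ when $B\lesssim QN^2$.

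For regret, consider losses that are convex and smooth in $w$ and Lipschitz in $w$ and $x$, with fixed constants.

**Theorem 2 (Dynamic Regret).** If $\alpha=0$, the minimax dynamic regret, in the worst case over these losses, is $\tilde\Theta(V^{1/3}T^{2/3}+T\epsilon_0)$.

Up to logarithms, the full-label rate therefore takes exactly $\min\{V^{2/3}T^{1/3},\,Q(T/V)^{2/3}\}$ labels.

**The necessity of moving the teacher between queries.** OSAMD changes its teacher only after a query. This alone rules out the rate of Theorem 1.

**Proposition 1.** For every integer $n\ge1$ there is a separable planar environment with $\rho_t\le\pi/n$ in which any teacher that changes its classifier only after queries has $\mathrm{Err}\ge(T-n(B+1))/2$.

For $n\approx\sqrt T$ and $B\approx\sqrt T/3$, such a teacher makes $\Omega(T)$ errors. Algorithm 1 makes $\tilde O(T^{3/4})$.

**The role of dimension.** Algorithm 1 queries on a fixed schedule. In unrestricted dimension, choosing queries adaptively thus improves the minimax error by at most logarithmic factors. In fixed dimension an active learner achieves a better rate.

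**Theorem 3 (Fixed Dimension).** Fix $d$, and let $\alpha=0$ and $B\le\sqrt{QT}$. Then $\mathrm{Err}^*=\tilde\Theta(T\min\{1,Q/B\})$, with constants depending on $d$.

### 5.2 General Case

The upper bound depends on a total drift in which slow steps are discounted:

$$V(\epsilon)=\sum_t\rho_t\min\Big\{1,\frac{\rho_t+\alpha}{\epsilon}\Big\}\le\min\Big\{V,\frac{Q+\alpha V}{\epsilon}\Big\}.$$

**Theorem 4 (Upper Bound).** For every positive $\epsilon\ge\alpha$, Algorithm 1 satisfies

$$\mathrm{Err}\le C\log^2T\,\Big(\epsilon T+\frac TB\big(1+V(\epsilon)\big)\Big).$$

**Theorem 5 (Lower Bound).** Every learner has $\mathrm{Err}\ge cT\epsilon_\alpha/\log T$ in some environment satisfying Assumptions 1 and 2. If $V\ge C\log T$, the environment can also be chosen with $\rho_t\le Q/V$ for all $t$.

Taking $\epsilon=\epsilon_\alpha$ in Theorem 4 gives the first statement below, which includes Theorem 1. The second follows with $V=\Delta T$ and $Q=\Delta^2T$.

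**Corollary 1.** We have $\mathrm{Err}^*=\tilde\Theta(T\epsilon_\alpha)$. Under a speed limit $\rho_t\le\Delta$ with $T^{-1/2}\le\Delta\le1$, and with query fraction $p=B/T$, the minimax error per round is

$$\tilde\Theta\Big(\alpha+\min\big\{1,\sqrt{\Delta(\Delta+\alpha)/p}\big\}\Big).$$

**Remark.** The label cost is quadratic in the speed while $\alpha\lesssim\Delta$. For larger $\alpha$ it is proportional to $\alpha\Delta$, because mass that violates the margin can travel together with the other class.

## 6 Conclusions and Limitations

Under Wasserstein-infinity drift, the quantity $Q+\alpha V$ determines how far self-training can reduce the need for labels.

**Limitations.** The bounds on $\mathrm{Err}^*$ differ by a factor $\log^3T$, and we do not optimize the dependence on $R$. Algorithm 1 needs $R$ and $\alpha$, and we do not claim that it is efficient. The results do not cover total variation drift.

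## A Related Work

### A.1 Domain Adaptation

Kumar et al. (2020) introduced the combination of a margin with class-conditional $W_\infty$ drift. Their self-training bound grows exponentially with the number of domains. The additive bounds of Wang et al. (2022) and He et al. (2023) contain the total path length, so they are vacuous for large $V$. Saberi et al. (2024) control error propagation within restricted families of distributions. None of these works has label queries.

### A.2 Online Learning

Moroshko and Crammer (2014) and Hanneke et al. (2015) analyze selective sampling with a drifting target. Chen et al. (2021) prove label–regret tradeoffs for regression with shifting domains. Ma et al. (2026) study drifting margin halfspaces with full labels. We know of no earlier label–error tradeoff in terms of $Q$, and no earlier lower bound for active learners under a $W_\infty$ speed limit.

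### A.3 Borrowed Ideas

Keeping the boundary away from unlabeled points is the principle of the transductive SVM (Joachims, 1999). Taking the longest acceptable window is Lepski's method, used for drift by Hanneke et al. (2015) and Huang and Wang (2023). The projection follows Arriaga and Vempala (2006).

Hiding one negative cluster among positive ones is a classical obstacle to active learning (Dasgupta, 2005). Mixing through partly observed permutations is familiar from anonymous communication (Berman et al., 2004). Our construction uses the latter to keep rebuilding the former within the margin and speed constraints.

## B Missing Proofs

### B.1 Pseudolabel Errors

**Projection.** For fixed $a,b\in\mathbb B$, the Johnson–Lindenstrauss inequality gives

$$\Pr\big(|\langle\Pi a,\Pi b\rangle-\langle a,b\rangle|>R/4\big)\le4e^{-cR^2d'}.$$

Choose $d'$ to make this at most $T^{-4}/4$. Call a particle good if this accuracy holds for all pairs $(X_t,X_t)$, $(v_t,v_t)$ and $(v_t,X_t)$, and for each normalized nonzero increment paired with itself.

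By Markov's inequality, except with probability $1/T$ over $\Pi$, the other particles have mass at most $T^{-2}$. Conditioning on goodness then changes the law of the stream by at most $1/T$ in total variation. These two exceptions cost at most two expected errors.

Assumption 2 gives $\Pr(Y\langle v_t,X_t\rangle<R/2)\le2\alpha/R$. After conditioning and applying $\Pi/2$, we may therefore assume that all vectors lie in the unit ball of $\mathbb R^{d'}$, that increments are at most $\rho_t$, and that

$$\Pr(Y\langle v_t,X_t\rangle<20r)\le\beta.\tag{2}$$

**Calm windows.** Call $[a,t]\subseteq[1,T]$ *$m$-calm* if $4/r^2\le m\le\min\{1/\beta,\,t-a\}$ and

$$\sum_{s=a}^{t-1}\min\{\rho_s,\ m\psi(\rho_s)\}\le r^2/4.$$

In such a window, put $\lambda_s=\rho_s$ if $m\psi(\rho_s)\le\rho_s$, and $\lambda_s=0$ otherwise. The omitted steps have total length at most $r$, so

$$\lambda_s\le\frac1m\le\frac r2,\qquad \sum_s\psi(\lambda_s)\le\frac{r^2}{4m},\qquad \|X_{s'}-X_s\|\le r+\sum_{s\le i<s'}\lambda_i.\tag{3}$$

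**Lemma 1 (Reference Path).** An $m$-calm window has a deterministic path $u^*$ that satisfies (A1) and has $\Pr(Y\langle u_s^*,X_s\rangle<17r)\le2\beta$ for every $s$.

*Proof.* Let $\tau_s=\sum_{a\le i<s}\lambda_i$. For each $0\le j\le\lceil\tau_t/r\rceil$, choose $s_j$ in the window with $|\tau_{s_j}-jr|\le r$. Let $g$ interpolate the values $g(jr)=v_{s_j}$ linearly, and set $u_s^*=g(\tau_s)$.

The function $g$ is $(2/r)$-Lipschitz. The energy is thus at most $(4/r^2)\sum_s\psi(\lambda_s)\le1/m$.

Each $u_s^*$ is a convex combination of at most two vectors $v_{s_j}$ with $|\tau_s-\tau_{s_j}|\le2r$. For these, (3) gives $\|X_s-X_{s_j}\|\le3r$. Now apply (2) at both times $s_j$. ∎

Let $\mathcal G$ be the event that, for every interval $I$ and every $w\in U$,

$$\sum_{s\in I\text{ odd}}\Pr(|\langle w,X_s\rangle|\le9r)\le2\,\#\{s\in I\text{ odd}:|\langle w,x_s\rangle|\le9r\}+2\kappa.$$

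By (1), it fails with probability at most $T^2|U|e^{-\kappa}$.

**Lemma 2 (Few Crossings).** On $\mathcal G$, the following holds for every $m$-admissible path on an $m$-calm window. For an independent particle, $\operatorname{sign}\langle u_s,X_s\rangle$ is constant on the window with probability at least $1-L/m$.

*Proof.* Put $\sigma_s=\lambda_s+\|u_{s+1}-u_s\|$. By (A1) and (3), $\sigma_s\le r$. Since $\psi(z+z')\le2\psi(z)+2\psi(z')$, we also have $\sum_s\psi(\sigma_s)\le4/m$.

Cut $[a,t-1]$ into pieces, closing a piece as soon as its $\sigma$-sum reaches $r$. Attach any remainder to the last piece. Either all pieces have sums in $[r,3r]$, or there is a single piece with sum below $r$.

Fix a piece $I$ with first round $b$. For $b\le s\le\max I+1$,

$$\|u_s-u_b\|\le3r,\qquad \|u_s-u_b\|+\|X_s-X_b\|\le4r.\tag{4}$$

Let $\mu_I$ be the probability of a sign change during these rounds, and take $w\in U$ within $r$ of $u_b$. A particle that changes sign has $|\langle u_b,X_b\rangle|\le4r$, and hence $|\langle w,X_s\rangle|\le9r$ throughout $I$. An instance with $|\langle w,x_s\rangle|\le9r$ has $|\langle u_s,x_s\rangle|\le13r$, so it is counted in (A2).

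The piece has at least $(|I|-1)/2$ odd rounds. Thus $\mathcal G$ gives $\mu_I(|I|-1)/2\le8\beta|I|+4\kappa$, and so

$$\mu_I\le16\beta+9\kappa/|I|.$$

If there is a single piece, this is at most $25\kappa/m\le L/m$. Otherwise each piece has $1\le r^{-1}\sum_I\sigma_s$ and, by Cauchy–Schwarz, $1/|I|\le r^{-2}\sum_I\sigma_s^2$. Therefore

$$\sum_I\mu_I\le\frac{9\kappa}{r^2}\sum_s\psi(\sigma_s)\le\frac Lm.\qquad∎$$

The same inequalities show that every piece has length at least $r^2m/4$.

**Lemma 3.** If $m$ is a power of two and $[t-mh,t]$ is $m$-calm, then $\Pr(\hat y_t\ne y_t)\le8L/m+1/T$.

*Proof.* Write $e_s(u)=\Pr(\operatorname{sign}\langle u_s,X_s\rangle\ne Y)$. We apply (1) at most $4T^2|U|$ times, including for $\mathcal G$. All applications succeed with probability at least $1-1/T$.

By (1), the reference path satisfies (A2). Hence some candidate $u$ at scale $m$ ends within $2r$ of $u_t^*$, and $e_t(u)\le2\beta\le2/m$. Lemma 2 gives $e_s(u)\le(L+2)/m$ throughout the window.

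Queries occur in even rounds, so the queried examples are independent of all candidates. By (1), $u$ mislabels at most $2(L+2)+\kappa\le3L$ of them and is not discarded.

The selected path $\hat u$ therefore has scale at least $m$. Its restriction to $[t-mh,t]$ is $m$-admissible and mislabels at most $3L$ of the $m$ queried examples there. Applying (1) to all candidates of scale at least $m$, the sum of $e_s(\hat u)$ over those rounds is at most $6L+2\kappa\le7L$.

One of these terms is at most $7L/m$, so Lemma 2 gives $e_t(\hat u)\le8L/m$. Finally, $\hat u$ is independent of $(x_t,y_t)$. ∎

**Proof of Theorem 4.** Consider the powers of two $m$ in $[4/r^2,\,R/(4\epsilon)]$. If there are none, then $\epsilon=\Omega(1)$ and the claim is trivial.

Each such $m$ satisfies $m\le1/\beta$ and $m\psi(\rho)\le\rho(\rho+\alpha)/\epsilon$. Each step lies in at most $mh$ windows. Hence $[t-mh,t]$ fails to be $m$-calm for at most $mh(1+4V(\epsilon)/r^2)$ values of $t$, counting those with $t\le mh$.

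The terms $1/T$ in Lemma 3 contribute at most one error in total. Apart from them, a round in which no $m$ fails contributes $O(L\epsilon)$. Charge every other round to its smallest failing $m$. It contributes $O(L/m)$, by Lemma 3 at $m/2$, or trivially if $m<8/r^2$.

Each $m$ is thus charged $O(Lh(1+V(\epsilon)))$. Only $O(\log T)$ values are charged, because every $m\ge T$ fails. ∎

### B.2 Lower Bound

We use random oblivious environments. Each bound then holds for some fixed environment by averaging.

**The construction.** Fix integers $N\ge16$ and $n\ge1$, and put

$$M=\lceil16n/N\rceil,\qquad k=\lceil\log_4(128M^3N^2)\rceil.$$

The *nodes* are two depots $\oplus$ and $\ominus$, layers $0,\dots,k$ of $N$ nodes each, and $N$ bins. Node $a$ sits at $(e_0+e_a)/\sqrt2$, where all the vectors $e$ are orthonormal. Distinct nodes are at distance one.

The distribution consists of $NM$ point *packets* of equal mass. In a *stage*, some packets move at constant speed along a segment from one node to another, taking $n$ rounds.

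A *season* starts with $M$ negative packets at $\ominus$ and all other packets, which are positive, at $\oplus$. Draw a secret $Z$ uniformly from $[N]$. Then send $M$ *convoys*, one after another, each as follows.

1. One negative packet moves from $\ominus$ to node 1 of layer 0. At the same time, $N-1$ positive packets move from $\oplus$ to the other nodes of layer 0.
2. For $s=1,\dots,k$, the packet at node $i$ of layer $s-1$ moves to node $\pi_s(i)$ of layer $s$. The permutations are drawn afresh for each convoy, uniformly subject to $\pi_k\circ\dots\circ\pi_1(1)=Z$.
3. The packet at node $i$ of layer $k$ moves to bin $i$.

Each bin now has mass $1/N$, and only bin $Z$ is negative. The packets *rest* for $\ell$ rounds and then return to their depots in one stage. Seasons are independent.

The label marginal is constant, with $\rho_t\le1/n$ during stages and $\rho_t=0$ at rest. To check separation, let $S$ consist of $\ominus$, bin $Z$, and the endpoints of the segment in use by negative packets, if any. Then $|S|\le4$. Negative packets use only nodes in $S$, and positive packets use only nodes outside $S$. Therefore

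$$v=\frac{e_0-2\sum_{a\in S}e_a}{\sqrt{17}}\in\mathbb B$$

has margin $1/\sqrt{34}>R$ on every packet. It needs to change only once per stage.

**The variant for $\alpha>0$.** Take $M=\lceil1/(\alpha N)\rceil$ instead. Each convoy moves from the depots to a single hub node and then to the bins, with the negative packet going to bin $Z$. With $S=\{\ominus,\text{bin }Z\}$, only the convoy's negative packet can violate the margin. Its mass is at most $\alpha$ and its hinge loss is below one, so Assumption 2 holds.

**Lemma 4 (Hidden Bin).** In either construction, let $\hat Z$ be a guess made by the learner before the return stage. Then

$$\Pr(\hat Z=Z)\le\tfrac38+\Pr(\text{more than }N/48\text{ queries in the season}).$$

*Proof.* Condition on earlier seasons and on the learner's coins. We treat the separable construction first.

*Step 1: what the instances reveal.* Generate each example by drawing a *slot*. A slot is a depot, a bin, or the index of a moving packet. The index is the packet's destination in the entry stage and its node of departure afterwards. Slot probabilities do not depend on $Z$ or on the permutations.

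For a shuffle stage $s$, let $O_s\subseteq[N]$ be the set of indices drawn, enlarged to $[N]$ if it has more than $N/2$ elements. A round draws a moving packet with probability $1/M$, so $\mathbb E|O_s|\le2n/M$.

Let the *view* $\mathcal V$ consist of all slots before the return stage and all restrictions $\pi_s|_{O_s}$. It determines every instance before the return stage.

*Step 2: mixing.* Let $\mathbb Q$ be the law with unconstrained uniform permutations, and let $Z_c$ be the destination of the negative packet of convoy $c$. The true law is $\mathbb Q$ conditioned on $Z_1=\dots=Z_M$.

Under $\mathbb Q(\cdot\mid\mathcal V)$, the convoys are independent. For one convoy, let $p_s$ be the conditional law of the negative packet's node in layer $s$. It is obtained from $p_{s-1}$ by averaging the entries outside $O_s$ and relabeling.

Averaging acts on at least $N/2$ entries or on none, and it never increases the largest entry. Since $p_0$ is a point mass,

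$$p_s\text{ is a point mass, or }\max_ip_s(i)\le2/N.\tag{5}$$

Let $g=p_{s-1}-1/N$. Averaging over a set $D$ of size $j\ge1$ reduces $\|g\|^2$ by $\frac1{2j}\sum_{i,i'\in D}(g_i-g_{i'})^2$. For a uniformly random $D$, this has mean $\frac{j-1}{N-1}\|g\|^2$. The set $O_s$ is independent of $p_{s-1}$ and uniform given its size. Hence

$$\mathbb E\|p_s-1/N\|^2\le\frac{\mathbb E|O_s|}{N-1}\,\mathbb E\|p_{s-1}-1/N\|^2\le\frac14\,\mathbb E\|p_{s-1}-1/N\|^2.$$

Write $p_k^c$ for the final law in convoy $c$. Call the view *mixed* if $|p_k^c(i)-1/N|\le1/(4MN)$ for all $c$ and $i$.

Because $Z$ is uniform, a single convoy has the same marginal under the true law as under $\mathbb Q$. Markov's inequality and a union bound show that, under the true law, the view is unmixed with probability at most $16M^3N^24^{-k}\le1/8$.

*Step 3: labels are predictable.* For a mixed view,

$$\Pr(Z=i\mid\mathcal V)=\frac{\prod_cp_k^c(i)}{\sum_j\prod_cp_k^c(j)}\le\frac1N\left(\frac{1+1/(4M)}{1-1/(4M)}\right)^M\le\frac2N.\tag{6}$$

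Consider a route for the negative packet of convoy $c$ that ends at $i$. Its true conditional probability is its $\mathbb Q$-conditional probability multiplied by $\Pr(Z=i\mid\mathcal V)/p_k^c(i)$, which is at most 3.

By (5) and (6), each example's label is thus either determined by the view or negative with conditional probability at most $6/N$. So there are default labels $\bar y_t$, depending only on $\mathcal V$, with

$$\Pr(y_t\ne\bar y_t\mid\mathcal V)\le6/N.\tag{7}$$

In the hub variant, let the slots record the segment on which a moving packet lies. The view is then independent of $Z$. Each label is determined or is negative with probability $1/N$, so (6) and (7) hold for every view.

*Step 4: simulation.* Run the learner on the same instances, answering its queries with default labels. The queries and the guess of this run depend only on $\mathcal V$.

Given a mixed view, (7) shows that its first $\lfloor N/48\rfloor$ answers are all correct except with probability $1/8$. If they are correct and the real learner makes at most $N/48$ queries, the two runs coincide. By (6), the simulated guess is right with probability at most $2/N\le1/8$. Adding the three probabilities proves the lemma. ∎

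The next lemma repeats the label exchange used in Theorem 2 of Zhou et al.

**Lemma 5 (Jumps).** Already for $d=1$ and $\alpha=0$, $\mathrm{Err}^*=\Omega(T\min\{1,Q/B\})$.

*Proof.* Put equal masses with opposite labels at $\pm1/2$. Exchanging the labels has $\rho_t=1$ and leaves the law of $x$ unchanged. Let $J=\min\{\lfloor Q\rfloor,T-1\}$ and $K=\lceil4B/J\rceil$. It suffices to force $\Omega(T/K)$ errors.

If $JK\ge T$, exchange with probability $1/2$ before each of rounds $2,\dots,J+1$. This forces $J/2\ge T/(2K)$ errors.

Otherwise, after round 1, form $J$ segments of $K$ blocks, each block of length $\ell=\lfloor(T-1)/(JK)\rfloor$. In each segment, do nothing with probability $1/2$, and otherwise exchange at the start of a uniformly random block.

Couple the run with no exchange to the run with an exchange at block $j$. If the first makes no query in that block, their errors there add up to $\ell$. A segment with $b$ expected queries has at most $2b$ given no exchange, so it has at least $\ell(K-2b)/(2K)$ expected errors. Summing over segments gives at least $\ell J/4=\Omega(T/K)$. ∎

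**Proof of Theorem 5.** A fixed point $Re_1$ whose label is negative with probability $\alpha$ satisfies the assumptions and forces $\alpha T$ errors. It remains to force $\Omega(T\epsilon/\log T)$ errors, where

$$Q'=\max\{Q,\alpha V\},\qquad \epsilon=\min\{1,\ V/B,\ \sqrt{Q'/B}\}.$$

For a large constant $A$, choose

$$n=\lceil V/Q\rceil,\quad N=\lceil A\epsilon^{-1}\log T\rceil,\quad K=\lceil192B/N\rceil,\quad \ell=\lfloor T/(2K)\rfloor.$$

Run $K$ seasons, using the separable construction if $Q'=Q$ and the hub variant otherwise. In both cases $M\le1+32V/(Q'N)$. Using $B\epsilon\le V$, $B\epsilon^2\le Q'$ and $Q'\ge1$, the total number $G$ of stages satisfies

$$G\le(k+3)\Big(1+\frac{192B}N\Big)\Big(1+\frac{32V}{Q'N}\Big)\le(k+3)\Big(1+\frac{6400V}{A\log T}\Big).$$

Since $k=O(\log(AT))$, we can fix $A$ so that $G\le V/4$ whenever $V\ge C\log T$. Then

$$\sum_t\rho_t\le G\le V,\qquad \sum_t\rho_t^2\le G/n\le Q,\qquad Gn\le\frac{V^2}{2Q}\le\frac T2.$$

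The seasons therefore fit in the horizon, and the packets stay at the depots in any remaining rounds. We also have $\rho_t\le Q/V$, $C_T\le2G$ and $K\ell\ge T/4$.

In a resting round, the learner's history and coins specify what it would predict at each bin. Let $\hat Z$ be a bin it would call negative, chosen arbitrarily if there is none. If $\hat Z\ne Z$, some bin is mislabeled, and the conditional error probability is at least $1/N$.

The expected number of seasons with more than $N/48$ queries is at most $48B/N\le K/4$. Lemma 4 now gives

$$\mathrm{Err}\ge\frac\ell N\Big(\frac{5K}8-\frac K4\Big)\ge\frac{3T}{32N}=\Omega\Big(\frac{T\epsilon}{\log T}\Big).$$

If $V<C\log T$, Lemma 5 gives $\Omega(T/B)$, which suffices because $\epsilon\le V/B$. ∎

**Remark.** Zhou et al. define $W_\infty$ through transport maps, which cannot split atoms. Our upper bounds apply to that definition directly. For the construction above, scale the instances by $0.99$ and append an independent coordinate uniform on $[0,1/(10n)]$. Piecewise affine maps then realize all splits and merges with displacement at most $1/n$. The margin still exceeds $1/6$, and the new coordinate reveals nothing.

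**Proof of Proposition 1.** Let $y_t$ be uniform and $x_t=y_t(\cos(\pi t/n),\sin(\pi t/n))$. Rounds $t$ and $t+n$ have the same instance law and opposite labels, so the two error rates of any fixed classifier sum to one. Each query separates at most $n$ such pairs. Summing over $t\le T-n$ gives $2\,\mathrm{Err}\ge T-n-nB$. ∎

### B.3 Dynamic Regret Bound

**Proof of Theorem 2.** The term $V^{1/3}T^{2/3}$ is handled by the blocking arguments of Besbes et al. (2015).

*Upper bound.* Run projected gradient descent on the pseudolabels of Algorithm 1, restarting every $H=\lceil(T/V)^{2/3}\rceil$ rounds. Its linearized regret against a fixed model is $O(\sqrt H)$ per block. Replacing pseudolabels by true labels costs $O(1)$ per error.

The iterate $w_t$ is independent of $(x_t,y_t)$, so taking expectations gives the same bound for the losses $l_t$. Lipschitz continuity in $x$ gives $\sup_w|l_{t+1}(w)-l_t(w)|=O(\rho_t)$. Comparing with the first minimizer of each block yields

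$$\text{D-Regret}=O(T/\sqrt H+HV+\mathrm{Err}).$$

*Lower bound $\tilde\Omega(T\epsilon_0)$.* Take $f=(R-y\langle w,x\rangle)_+^2$, whose optimal value is zero. In a resting round, read the guess $\hat Z$ from the signs that $w_t$ gives the bins. A wrong guess implies $l_t(w_t)\ge R^2/N$, and Lemma 4 allows $w_t$ to depend on $x_t$. In Lemma 5, the losses of any model under the two labelings sum to at least $2R^2$. Both arguments thus carry over with a factor $R^2$.

*Lower bound $\Omega(V^{1/3}T^{2/3})$.* In the plane, take $f=w_2x_2$ and $x=(y/2,(\xi+\theta_t)/4)$. Here $y$ is uniform, and $\xi$ is independent with density $\cos^2(\pi z/2)$ on $[-1,1]$. The first coordinate separates the classes.

Divide time into blocks of $3H$ rounds and put $\delta=c/\sqrt H$. Over the three thirds of a block, $\theta_t$ moves linearly from $0$ to $\pm\delta$, stays there, and returns. Each block has a fresh random sign. The speed is at most $V/T$, so Assumption 1 holds.

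The square root of the density is Lipschitz with bounded support. The two signs are therefore at squared Hellinger distance $O(\delta^2)$ per round. For small $c$, they are at total variation distance at most $1/2$ over a block. Since $l_t(w)=w_2\theta_t/4$, each round in a middle third costs $\Omega(\delta)$, for a total of $\Omega(T/\sqrt H)$. ∎

### B.4 Fixed Dimension

**Proof of Theorem 3.** Lemma 5 gives the lower bound.

For the upper bound, omit the projection, so that $|U|$ is a constant and $\beta=0$. We may assume $B\ge2|U|$, since otherwise the claim is trivial. The Voronoi cells of $U$ have diameter at most $2r$.

Split time into blocks of length $W=\lceil2|U|T/B\rceil$. In each block, query the first instance that falls in each cell. This uses at most $B$ labels.

In round $t$ of a block starting at $a$, consider the paths on $[a,t]$ that agree with the block's queried labels and have $|\langle u_s,x_s\rangle|\ge17r$ for all $a\le s<t$. Predict with one of least energy, or arbitrarily if there is none.

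Let $q$ be the block's sum of squared steps, and put $m=\lfloor\min\{t-a,\ r^2/(4q)\}\rfloor$. Suppose $m\ge4/r^2$. Then the window is $m$-calm, and the path of Lemma 1 is feasible almost surely. The chosen path is therefore $m$-admissible.

Let $I$ be its first piece from the proof of Lemma 2, and take $w\in U$ within $r$ of $u_a$. For $s\in I$, let $s'\le s$ be the block's queried round in the cell of $x_s$. By (4), both examples have margin at least $16r$ under $v_a$. They are within $2r$ of each other, so $y_s=y_{s'}$. Consequently,

$$y_s\langle w,x_s\rangle\ge y_{s'}\langle u_{s'},x_{s'}\rangle-6r\ge11r\qquad\text{for all }s\in I.$$

A particle mislabeled by $u_a$ at time $a$ has $Y\langle w,X_s\rangle\le5r$ throughout $I$. No example in $I$ has this property. By (1) and a union bound over $(I,w)$, the mass of these particles is at most $2\kappa/|I|\le8\kappa/(r^2m)$. Lemma 2 then gives

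$$\Pr(\hat y_t\ne y_t)=O\Big(\log T\,\Big(q+\frac1{t-a+1}\Big)\Big).$$

This bound is trivial when $m<4/r^2$. Summing over rounds gives $\mathrm{Err}=\tilde O(WQ+B)$, which is $\tilde O(TQ/B)$ for $B\le\sqrt{QT}$. ∎
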